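\documentclass[final,leqno]{siamltex}

\usepackage{amsmath,amssymb}

\newtheorem{remark}[theorem]{Remark}
\newcommand{\wn}[1]{[\![#1]\!]}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fa}{\mathfrak a}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\dv}{div}

\title{Optimal control of soluble surfactants on moving surfaces with pointwise bounds on the state: error estimates uniform in the surface diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear-quadratic control problem for a surfactant on a closed surface with prescribed smooth motion, coupled by linear sorption to the two adjacent regions. The control is an unconstrained source on the whole surface, and the surface density has to stay in a given interval. The initial data are regular, compatible and strictly within the bounds, and the target lies in $L^2(H^1)$. We use quadratic surface elements that move with the material, bounds on their Bernstein coefficients, and $N$ graded backward Euler steps. We prove that the $L^2$ error of the control is $O(h+1/N)$, uniformly in the surface diffusivity $\delta\in[0,1]$. There is no logarithmic factor, and nothing is assumed about the active set or the multiplier. For this class of data neither order can be improved.
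\end{abstract}

\section{Introduction}
A surfactant in a two-phase flow is carried along by the interface, diffuses on it, and is exchanged with the neighbouring fluids, see \cite{GLS}. Its surface density can be neither negative nor larger than a saturation value, so a control problem for it comes with pointwise bounds on the state. Diffusion along the interface is often very weak. One therefore wants error estimates that do not deteriorate when the surface diffusivity $\delta$ tends to zero.

Ahmad Ali, Hinze and Kr\"oner \cite{AHK} take a moving interface between two regions as their motivation. They then treat a model problem, an elliptic equation on a fixed surface without the regions. For linear elements they obtain the order $h^{1/2}$ for the control, and $h|\log h|$ under a boundedness assumption. Here we treat the time dependent problem on the moving surface together with both regions. Our main result, Theorem \ref{main}, gives
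\begin{equation}\label{intro}
\|u-u_h\|_{L^2(L^2)}+\|y-y_h\|_{H^1(L^2)}\le C\,(h+N^{-1})
\end{equation}
for the control $u$ and the surface density $y$, with $C$ independent of $\delta\in[0,1]$. The scheme uses quadratic surface elements on a mesh that moves with the material, and $N$ backward Euler steps graded towards both ends of the time interval. The motion is prescribed and smooth, the sorption law is linear with fixed rates, and the data satisfy (\ref{data}) below. In contrast to \cite{AHK}, the control has to act on the whole surface and is not constrained.

Earlier estimates for parabolic problems with pointwise state bounds concern a fixed positive diffusivity. Deckelnick and Hinze \cite{DH} obtain essentially the order $h^{1/2}$ with time steps $k$ of size at most $h^2$, see also \cite{GH}. Hinze and Kr\"oner \cite{HK} treat state bounds on evolving surfaces, and Vierling \cite{Vie} treats control bounds there. For the heat equation on a fixed Euclidean domain, Christof and Vexler \cite{CV} prove $L^2(H^1)$ regularity of the optimal control, and their error bounds reach $h+k^{1/2}$ up to logarithms. We know of no earlier estimate for such problems that is of first order in time, or uniform in the diffusivity, or that includes a bulk-surface coupling.

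The method of \cite{AHK} pairs a measure valued multiplier with the maximum norm error of the state and takes a square root. For a first order time stepping scheme this cannot give more than $k^{1/2}$. Moreover, in our problem square integrable controls do not produce bounded states. We work instead with the variational inequality for the state, as Falk \cite{Falk} and Brenner and Sung \cite{BS} do in elliptic settings, and use two ingredients. The first is that the optimal control has one derivative in space and one weighted derivative in time, uniformly in $\delta$; see \cite{CMV} for $H^1$ regularity in the elliptic case. The second is a linear approximation operator that preserves the bounds and is of second order in both $H^1$ and $H^{-1}$.

Section \ref{s2} formulates the optimization problem and Section \ref{s3} proves the regularity of its solution. Sections \ref{s4} and \ref{s5} construct the bound preserving approximations in space and in time. The bulk equations are discretized in Section \ref{s6} and the control problem in Section \ref{s7}. Section \ref{s8} contains the error estimates.

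\section{The optimization problem}\label{s2}
Let $\Omega\subset\mathbb R^3$ be a smooth bounded domain, $S\subset\Omega$ a smooth, closed, connected surface, and $\Omega_1,\Omega_2$ the components of $\Omega\setminus S$. Let $I=(0,T)$ and let $\Phi_t:\bar\Omega\to\mathbb R^3$, $t\in\bar I$, be a smooth family of embeddings with $\Phi_0=\mathrm{id}$. We denote its velocity by $\mathbf v$ and the material derivative by $\partial^\bullet$, and put $S(t)=\Phi_t(S)$, $\Omega_i(t)=\Phi_t(\Omega_i)$. The surface density $y$ and the bulk densities $w_1,w_2$ satisfy
\begin{equation}\label{state}
\begin{aligned}
\partial^\bullet y+y\dv_{S(t)}\mathbf v-\delta\Delta_{S(t)}y+\sum_{i=1}^2(\beta_iy-\gamma_iw_i)&=u&&\text{on }S(t),\\
\partial^\bullet w_i+w_i\dv\mathbf v-d_i\Delta w_i&=0&&\text{in }\Omega_i(t),\\
d_i\partial_{\nu_i}w_i&=\beta_iy-\gamma_iw_i&&\text{on }S(t),
\end{aligned}
\end{equation}
with no flux through $\Phi_t(\partial\Omega)$ and with initial values $y^0,w_i^0$. Here $\nu_i$ is the outer normal of $\Omega_i(t)$, and $d_i>0$, $\beta_i,\gamma_i\ge0$, $\delta\in[0,1]$ are constants. Given $\alpha>0$ and a closed interval $K\subset\mathbb R$, for instance $[0,b]$ or $(-\infty,b]$, the problem is
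\begin{equation}\label{P}
\begin{cases}
\min J(y,u)=\frac12\int_0^T\!\int_{S(t)}|y-y_d|^2+\frac\alpha2\int_0^T\!\int_{S(t)}|u|^2\\
\text{subject to (\ref{state}) and } y\in K\text{ almost everywhere.}
\end{cases}
\end{equation}
From now on all functions are pulled back to $S$ or $\Omega_i$ by $\Phi_t$. We assume throughout that
\begin{equation}\label{data}
\begin{cases}
y_d\in L^2(I;H^1(S)),\quad y^0\in H^4(S),\quad w_i^0\in H^2(\Omega_i),\\
\operatorname{dist}(y^0(x),\mathbb R\setminus K)\ge\rho_0>0\quad\text{for all }x\in S,\\
y^0,w_i^0\text{ satisfy the flux conditions on $S$ and $\partial\Omega$ at }t=0.
\end{cases}
\end{equation}
Constants $C$, and those implicit in $O(\cdot)$ and $\simeq$, may depend on the geometry, on $\Phi,T,\alpha,d_i,\beta_i,\gamma_i,\rho_0$, on the norms of the data, and on the constants in the mesh assumptions below. They never depend on $\delta$, $h$ or $N$.

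The $L^2$ product and the Dirichlet form of $S(t)$ become
\[
(f,g)_t=\int_Sm(t)fg,\qquad a_t(f,g)=\int_S\sigma(t)\nabla f\cdot\nabla g=(L(t)f,g)_t,
\]
where $L(t)$ is the pull-back of $-\Delta_{S(t)}$. In the bulk, omitting the index $i$, we get
\[
\fm_t(f,g)=\int_{\Omega_i}M(t)fg,\qquad
\fa_t(f,g)=\int_{\Omega_i}\Sigma(t)\nabla f\cdot\nabla g+\gamma_i(f,g)_t .
\]
The functions $m,M$ are smooth and positive, and $\sigma,\Sigma$ are smooth, symmetric and positive definite. We write $|\cdot|_s$ for the norm of $H^s(S)$ and $\|\cdot\|_s$ for that of $L^2(I;H^s(S))$. Further, $|\cdot|=|\cdot|_0$, $(f,g)=\int_I(f,g)_t\,dt$ and $\|f\|^2=(f,f)$.

The bulk equations have the form
\begin{equation}\label{bulk}
\frac{d}{dt}\fm_t(w,\chi)+\fa_t(w,\chi)=(g,\chi)_t\quad\forall\chi\in H^1(\Omega_i),\qquad w(0)=w^0,
\end{equation}
with $g=\beta_iy$. Let $G_ig$ be the trace on $S$ of the solution with $w^0=0$, and let $G_i^*$ be the adjoint of $G_i$ with respect to $(\cdot,\cdot)$.

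\begin{lemma}\label{bulkreg}
Let $w$ solve (\ref{bulk}).

(i) We have $\|w|_S\|_1\le C(\|g\|+\|w^0\|_{H^1(\Omega_i)})$ and $\|G_i^*g\|_1\le C\|g\|$.

(ii) Let $g\in H^1(I;L^2(S))$, and let $w^0\in H^2(\Omega_i)$ satisfy the natural boundary conditions of (\ref{bulk}) at $t=0$. Put $\mathcal N=\|g\|+\|\partial_tg\|+\|w^0\|_{H^2(\Omega_i)}$. Then $w$ is bounded by $C\mathcal N$ in
\[
H^1(I;H^1(\Omega_i))\cap H^2(I;H^1(\Omega_i)^*)\cap C^1(\bar I;L^2(\Omega_i)).
\]
\end{lemma}
\begin{proof}
The energy estimate bounds $w$ in $L^2(I;H^1)\cap H^1(I;(H^1)^*)$, and hence $\|w|_S\|_{1/2}$, by $C(\|g\|_{-1/2}+\|w^0\|_{L^2})$. Let $X$ be a smooth tangent field on $S$, extended to a field supported near $S$. Its flow $\Psi_s$ preserves $\Omega_i$. The function $w\circ\Psi_s$ solves a problem of the form (\ref{bulk}) with data $g\circ\Psi_s$, $w^0\circ\Psi_s$ and with coefficients that have changed by $O(s)$ in $C^2$. Since $|g\circ\Psi_s-g|_{-1/2}\le C|s||g|_{1/2}$, the energy estimate for the difference gives
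\[
\|w\circ\Psi_s-w\|_{L^2(I;H^1(\Omega_i))}\le C|s|\,(\|g\|_{1/2}+\|w^0\|_{H^1}).
\]
We let $s\to0$, take traces, and use finitely many fields that span every tangent plane. This yields $\|w|_S\|_{3/2}\le C(\|g\|_{1/2}+\|w^0\|_{H^1})$. The first claim in (i) follows directly if $g=0$, by interpolation if $w^0=0$, and in general by linearity. The function $G_i^*g$ is the trace of the solution of $-\fm_t(\partial_tp,\chi)+\fa_t(p,\chi)=(g,\chi)_t$, $p(T)=0$, and the same argument applies to it.

Part (ii) is the energy estimate for the equation differentiated in time, see \cite[\S27]{Wl}. The condition on $w^0$ gives $\|\partial_tw(0)\|_{L^2}\le C\mathcal N$.
\end{proof}

Put
\[
A=\partial_t+\delta L+\kappa,\qquad \kappa=\frac{\partial_tm}{m}+\beta_1+\beta_2,\qquad \|z\|_V=\|z\|+\|\partial_tz\|+\delta\|z\|_2,
\]
and let $V$ be the space with this norm. For $\delta=0$ it is $H^1(I;L^2(S))$. We have
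\[
\|\partial_tz+\delta Lz\|^2=\|\partial_tz\|^2+\delta^2\|Lz\|^2+\delta\big[a_t(z,z)\big]_0^T-\delta\int_I(\partial_ta_t)(z,z)\,dt,
\]
and the last term is at most $C\delta\|Lz\|\|z\|$ in modulus. With elliptic regularity we obtain
\begin{equation}\label{coerc}
\|z\|_V\le C\,(\|Az\|+\|z\|+|z(0)|_1).
\end{equation}

States are sought in $V$. A given $z\in V$ is produced by exactly one control, namely
\[
\cU(z)=Az-\sum_i\gamma_iw_i|_S,
\]
where $w_i$ solves (\ref{bulk}) with data $\beta_iz$ and $w_i^0$. The map $\cU$ is affine with linear part $A-W$, where $W=\sum_i\beta_i\gamma_iG_i$. So (\ref{P}) amounts to minimizing $J(z,\cU(z))$ over
\[
Y_{ad}=\{z\in V:\ z(0)=y^0,\ z\in K\text{ almost everywhere}\}.
\]
Functions on $S$ will be regarded as functions on $I\times S$ that are constant in time.

\begin{theorem}\label{exist}
Problem (\ref{P}) has a unique solution $(y,w_1,w_2,u)$, and $\|y\|_V+\|u\|\le C$. The functions $f=\sum_i\gamma_iw_i|_S$ and $q=y_d+\alpha W^*u$ satisfy
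\begin{equation}\label{fq}
u=Ay-f,\qquad \|q\|_1+\|f\|_1+\|\partial_tf\|\le C.
\end{equation}
With $\ell(\phi)=\alpha(u,A\phi)+(y-q,\phi)$ we have
\begin{equation}\label{VI}
\ell(z-y)\ge-C|e|_{L^\infty}-\ell(e),\qquad e=y^0-z(0),
\end{equation}
for every $z\in V$ with values in $K$ and $z(0)\in H^2(S)$.
\end{theorem}
\begin{proof}
The set $Y_{ad}$ is closed and convex and contains $y^0$. By (\ref{coerc}) and the boundedness of $W$, the reduced functional is strongly convex on it, uniformly in $\delta$. This gives existence, uniqueness and the first bound. Lemma \ref{bulkreg} gives (\ref{fq}).

The derivative of the reduced functional at $y$ is $\ell$, so $\ell(z-y)\ge0$ for $z\in Y_{ad}$. This is (\ref{VI}) for $e=0$. Otherwise put $\lambda=|e|_{L^\infty}/\rho_0$. Then $y^0+e/\lambda$ has values in $K$, so $(z+\lambda y^0+e)/(1+\lambda)\in Y_{ad}$. Therefore $\ell(z-y)+\lambda\ell(y^0-y)+\ell(e)\ge0$, and $|\ell(y^0-y)|\le C$.
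\end{proof}

\section{Regularity of the optimal control}\label{s3}
Let $\theta(t)=t(T-t)$. For a function $g$ on $I$ with values in a Hilbert space $H$ we put\[
\wn{g}_H=\|\theta^{-1/3}g\|_{L^2(I;H)}+\|\theta^{2/3}\partial_tg\|_{L^2(I;H)},
\]
and we omit the index if $H=L^2(S)$. The following proof uses symmetric second differences as in \cite{Fr} and one-sided translations as in \cite{Sav}.

\begin{theorem}\label{reg}
The solution of (\ref{P}) satisfies
\begin{gather}
\|u\|_1+\|y\|_1+\|\partial_ty\|_1+\delta\|y\|_3\le C,\label{regx}\\
\wn{u}+\wn{\partial_ty}+\wn{\delta y}_{H^2(S)}\le C.\label{regt}
\end{gather}
\end{theorem}
\begin{proof}
\emph{Step 1: derivatives in space.} Let $X$ be a smooth tangent field on $S$ with flow $\Psi_s$, $|s|\le1$. Put $\cT_sz=z\circ\Psi_s$ and $D=\cT_sy-y$. The function $z=\frac12(\cT_sy+\cT_{-s}y)$ has values in $K$, and
\[
z-y=\tfrac12(D-\cT_{-s}D),\qquad |z(0)-y^0|_2\le Cs^2 .
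\]
Since $|e|_{L^\infty}+|\ell(e)|\le C|e|_2$, inequality (\ref{VI}) gives
\begin{equation}\label{dq}
\ell(\cT_{-s}D)-\ell(D)\le Cs^2 .
\end{equation}
The coefficients are smooth, and the spatial derivatives in $A$ carry the factor $\delta$. Hence
\[
\|A\cT_s\phi-\cT_sA\phi\|\le C|s|\|\phi\|_V,\qquad
|(\phi,\cT_{-s}\chi)-(\cT_s\phi,\chi)|\le C|s|\|\phi\|\|\chi\| .
\]
Together with (\ref{fq}) this shows that $\|\cT_su-u-AD\|\le C|s|$ and
\[
\begin{aligned}
\ell(\cT_{-s}D)-\ell(D)&=\alpha(\cT_su-u,AD)+(D-(\cT_sq-q),D)+O(s)\|D\|_V\\
&=\alpha\|AD\|^2+\|D\|^2+O(s)\|D\|_V .
\end{aligned}
\]
Since $|D(0)|_1\le C|s|$, (\ref{coerc}) and (\ref{dq}) imply $\|D\|_V+\|\cT_su-u\|\le C|s|$. Thus $\|Xy\|_V+\|Xu\|\le C$, and (\ref{regx}) follows by using finitely many fields.

\emph{Step 2: the ends of the time interval.} The quadratic functional
\[
J_0(z)=\tfrac\alpha2\|Az-f\|^2+\tfrac12\|z-q\|^2
\]
has the derivative $\ell$ at $y$. For $0<s<T$, the delayed state $y_s(t)=y(\max(t-s,0))$ belongs to $Y_{ad}$. By (\ref{VI}) and (\ref{coerc}),
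\[
\|y_s-y\|_V^2\le C\,(J_0(y_s)-J_0(y)).
\]
For $t<s$ we have $|(Ay_s-f)(t)|\le C$. On $(s,T)$, the function $Ay_s-f$ differs from $u(\cdot-s)$ by $O(s)$ in $L^2$, because the coefficients are smooth and $\|\partial_tf\|\le C$. Also $m(t)=m(t-s)(1+O(s))$ and $\|y_s-y\|\le Cs$. Hence $J_0(y_s)\le J_0(y)+Cs$.

So the function $F=(\partial_ty,\delta y)$, with values in $H=L^2(S)\times H^2(S)$, satisfies
\[
\|F-F(\cdot-s)\|^2_{L^2(s,T;H)}\le Cs .
\]
Integration against $s^{-5/3}\,ds$ shows that $F$ is bounded in $H^{1/3}(I;H)$. We now use Hardy's inequality $\|\theta^{-1/3}F\|_{L^2(I)}\le C\|F\|_{H^{1/3}(I)}$, see \cite[Ch.~1, Theorem 11.2]{LM}. It extends to $H$-valued functions by expansion in an orthonormal basis. Since $y$ and $f$ are bounded in $L^\infty(I;L^2(S))$, we obtain
\begin{equation}\label{ends}
\|\theta^{-1/3}\partial_ty\|+\delta\|\theta^{-1/3}y\|_2+\|\theta^{-1/3}u\|\le C.
\end{equation}

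\emph{Step 3: the derivative in time.} For $0<\eta<1$ put $\xi=\theta(\theta+\eta)^{-1/3}$, and let $\psi_s$ be the flow of $\xi\partial_t$ on $\bar I$. It fixes $0$ and $T$. We have $|\xi'|+|\theta'|\xi/\theta\le C(\theta+\eta)^{-1/3}$. For $|s|\le\eta^{1/3}$ it follows, with constants independent of $\eta$, that
\[
\theta\circ\psi_s\simeq\theta,\qquad\psi_s'\simeq1,\qquad|\psi_s'-1|\le C|s|\theta^{-1/3},\qquad|\psi_s(t)-t|\le C|s| .
\]
Now let $\cT_sz=z\circ\psi_s$ and $D=\cT_sy-y$. Then $D(0)=0$ and $\|D\|\le C|s|$. Since $\frac12(\cT_sy+\cT_{-s}y)\in Y_{ad}$, (\ref{dq}) holds with right-hand side zero. The substitution $t\mapsto\psi_s(t)$ and (\ref{ends}) give
\[
\begin{aligned}
(u,A\cT_{-s}D)&=\int_I\big(\cT_su,\ \partial_tD+\psi_s'\,(\delta L(\psi_s)+\kappa(\psi_s))D\big)_{\psi_s(t)}\,dt\\
&=(\cT_su,AD)+O(s)\|D\|_V .
\end{aligned}
\]
Moreover
\[
\cT_su=\frac{\partial_t\cT_sy}{\psi_s'}+(\delta L(\psi_s)+\kappa(\psi_s))\cT_sy-\cT_sf,
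\]
so $\|\cT_su-u-AD\|\le C|s|$ by (\ref{ends}) and (\ref{fq}). Finally, $|(y-q,\cT_{-s}D-D)|\le C|s|\|\partial_tD\|$. Altogether $\alpha\|AD\|^2\le C|s|\|D\|_V$, and (\ref{coerc}) gives $\|D\|_V+\|\cT_su-u\|\le C|s|$.

Letting $s\to0$ we find $\|\xi\partial_ty\|_V+\|\xi\partial_tu\|\le C$. By (\ref{ends}), the function $\xi\partial_t^2y=\partial_t(\xi\partial_ty)-\xi'\partial_ty$ is bounded in $L^2$ as well. Now $\eta\to0$ gives (\ref{regt}).
\end{proof}

By (\ref{regx}) we can write
\begin{equation}\label{weak}
\ell(\phi)=\alpha(u,\partial_t\phi+\kappa\phi)+\alpha\delta\int_Ia_t(u,\phi)\,dt+(y-q,\phi).
\end{equation}
This defines $\ell$ on $Z=H^1(I;H^1(S))$, which will contain the discrete states.

For $r>0$ let
\[
E_r=(1-r^2\Delta_S)^{-2}.
\]
This operator preserves positivity and constants. By the spectral theorem,
\begin{equation}\label{Er}
|E_rg-g|_s\le Cr^j|g|_{s+j},\qquad j=0,1,2 .
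\end{equation}

\begin{corollary}\label{VIZ}
For $\phi\in Z$ we have
\begin{equation}\label{ellbound}
|\ell(\phi)|\le C\,(\|\phi\|_{-1}+\|\partial_t\phi\|_{-1}+\delta\|\phi\|_1).
\end{equation}
If $z\in Z$ has values in $K$ and $z(0)$ is continuous, then
\begin{equation}\label{VI2}
\ell(z-y)\ge-C\,(|y^0-z(0)|_{L^\infty}+\delta|y^0-z(0)|_1).
\end{equation}
\end{corollary}
\begin{proof}
The first claim follows from (\ref{weak}), (\ref{regx}) and (\ref{fq}). For the second, apply (\ref{VI}) to $E_rz$ and estimate $\ell(e)$ by (\ref{ellbound}). As $r\to0$, we have $E_rz\to z$ in $Z$ and $E_rz(0)\to z(0)$ uniformly.
\end{proof}

\section{Finite Elements on Surfaces}\label{s4}
Take a quasi-uniform family of polyhedral surfaces with vertices on $S$ and triangles of diameter $\simeq h$, which the closest point projection maps bijectively onto $S$. Let $X_h\subset H^1(S)$ be the lift of the space of continuous piecewise quadratic functions. We always assume that $h$ is small. Let $I_h$ be the Lagrange interpolation and $P_h$ the $L^2(S)$ projection onto $X_h$. We use the usual interpolation and inverse estimates, see \cite{Dem}. In particular,
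\begin{equation}\label{Ph}
h^{-1}|g-P_hg|_{-1}+|g-P_hg|+h|g-P_hg|_1\le Ch^j|g|_j,\qquad j=1,2,3 .
\end{equation}

We impose the bounds in the Bernstein basis, as is done for instance in \cite{KS}. In barycentric coordinates its elements $\varphi_j$ are $\lambda_a^2$ for a vertex $a$ and $2\lambda_a\lambda_{a'}$ for an edge $aa'$. Let $x_j\in S$ be the lifted vertex or edge midpoint. The coefficient $c_j(\chi)$ of $\chi\in X_h$ equals $\chi(x_j)$ for a vertex and $2\chi(x_j)-\frac12(\chi(a)+\chi(a'))$ for an edge. Put
\[
K_h=\{\chi\in X_h:\ c_j(\chi)\in K\text{ for all }j\}.
\]
Since $\varphi_j\ge0$ and $\sum_j\varphi_j=1$, every element of $K_h$ has values in $K$ on all of $S$.

The projection $P_h$ does not preserve positivity. It does so, however, on functions that vary slowly relative to their own size, and $E_r$ produces such functions.

\begin{lemma}\label{harnack}
There are $r_0,C_0>0$, depending only on $S$, such that $|\nabla E_rg|\le C_0r^{-1}E_rg$ pointwise on $S$ for all $0\le g\in L^2(S)$ and $0<r\le r_0$.
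\end{lemma}
\begin{proof}
Let $v_1=(1-r^2\Delta_S)^{-1}g$ and $v=E_rg$. Fix $x\in S$, multiply the metric by $r^{-2}$, and use normal coordinates at $x$. On the coordinate ball $B_5$ the rescaled Laplacian $\Delta$ is uniformly elliptic with uniformly smooth coefficients. Both $v_1$ and $v$ are nonnegative supersolutions for $1-\Delta$, and $(1-\Delta)v=v_1$.

In two dimensions, the weak Harnack inequality \cite[Theorem 8.18]{GT} bounds the $L^4(B_2)$ norm of such a supersolution by $C$ times its infimum over $B_1$. Take $0\le\zeta\in C_0^\infty(B_1)$ with integral one and bounded $C^2$ norm. Then
\[
\|v_1\|_{L^4(B_2)}\le C\int v_1\zeta=C\int v\,(1-\Delta)\zeta\le C\|v\|_{L^4(B_2)}\le Cv(x).
\]
The interior $W^{2,4}$ estimate gives $\|v\|_{W^{2,4}(B_1)}\le Cv(x)$, and $W^{2,4}(B_1)$ embeds into $C^1(\bar B_1)$. Scaling back proves the claim.
\end{proof}

Positive operators are at most second order accurate \cite{NW}. The point of the next theorem is that second order is attained in $H^1$ and in $H^{-1}$.

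\begin{theorem}\label{Qh}
There is $\Lambda\ge1$, independent of $h$, such that $Q_h=P_hE_{\Lambda h}$ maps every $g\in L^2(S)$ with values in $K$ into $K_h$. Moreover,
\begin{gather}
|g-Q_hg|_{-1}+h|g-Q_hg|\le Ch^2|g|_1,\qquad |g-Q_hg|_{L^\infty}\le Ch^2|g|_4,\label{Q1}\\
|g-Q_hg|_1\le Ch^j|g|_{1+j},\qquad j=0,1,2.\label{Q2}
\end{gather}
\end{theorem}
\begin{proof}
We have $c_j(P_hv)=\int_Sv\varphi_j^*$, where $(\varphi_j^*)$ is the basis of $X_h$ dual to $(\varphi_j)$. Taking $v=1$ gives $\int_S\varphi_j^*=1$.

The symmetric matrix $(h^{-2}\int_S\varphi_j\varphi_l)$ has its spectrum in a fixed interval $[c,C]$ with $c>0$. Its entries vanish when the geodesic distance $d(x_j,x_l)$ exceeds $Ch$. Expanding the inverse in a Neumann series, as in \cite{Demko}, we find $c_0>0$ with
\begin{equation}\label{decay}
|\varphi_j^*(x)|\le Ch^{-2}e^{-c_0d(x,x_j)/h}.
\end{equation}
Let $g\ge0$ and $v=E_{\Lambda h}g$. Integrating the inequality of Lemma \ref{harnack} along a geodesic gives
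\[
|v(x)-v(x_j)|\le\big(e^{C_0d(x,x_j)/(\Lambda h)}-1\big)v(x_j).
\]
For $\Lambda\ge2C_0/c_0$ we use $e^s-1\le se^s$ and obtain
\[
|c_j(P_hv)-v(x_j)|\le\frac{C}{\Lambda}\,v(x_j)\int_Sh^{-3}d(x,x_j)\,e^{-c_0d(x,x_j)/(2h)}\,dx\le\frac{C}{\Lambda}\,v(x_j).
\]
Fix $\Lambda$ so large that $C/\Lambda\le1$. Then each functional $g\mapsto c_j(Q_hg)$ is positive and takes the value $1$ at $g=1$. This proves the first claim.

For the estimates write $g-Q_hg=(g-v)+(v-P_hv)$ with $v=E_{\Lambda h}g$, and use (\ref{Er}) and (\ref{Ph}). In the maximum norm we have $|g-v|_{L^\infty}\le C|g-v|_2\le Ch^2|g|_4$. By (\ref{decay}), $P_h$ is bounded in $L^\infty$, so $|v-P_hv|_{L^\infty}\le C|v-I_hv|_{L^\infty}\le Ch^2|g|_4$.
\end{proof}

\section{Some estimates for approximations in time}\label{s5}
Let $N$ be large and put
\begin{equation}\label{grid}
\tau=\frac1N,\qquad t_n=\Theta(n\tau),\qquad\Theta(s)=\frac{Ts^3}{s^3+(1-s)^3}.
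\end{equation}
For $1\le n\le N$ let $I_n=(t_{n-1},t_n)$, $k_n=t_n-t_{n-1}$ and $n_*=\min(n,N+1-n)$. We also set $0_*=1$ and $k_{N+1}=0$. Since $\Theta'\simeq s^2(1-s)^2$ and $|\Theta''|\le Cs(1-s)$,
\begin{equation}\label{steps}
k_n\simeq\tau^3n_*^2,\qquad|k_{n+1}-k_n|\le Ck_n/n_*,\qquad 1\le n\le N.
\end{equation}
In particular $k_n\le C\tau$, and neighbouring intervals have comparable lengths.

Let $\zeta_0,\dots,\zeta_N$ be the hat functions of the grid and $\omega_n$ the support of $\zeta_n$. For a sequence $g=(g^n)$ we put $\hat g=\sum_ng^n\zeta_n$, and $\bar g=g^n$ on $I_n$. For a function $p$ with values in a Hilbert space $H$ we use weighted means as in \cite{Car},
\[
\av p_n=\frac{\int_Ip\,\zeta_n}{\int_I\zeta_n},\qquad
o_n(p)=\|p-\av p_n\|_{L^2(\omega_n;H)}+\frac1{n_*}\|p\|_{L^2(\omega_n;H)} .
\]
By (\ref{steps}),
\begin{equation}\label{mean}
|k_{n+1}-k_n|\,\|\av p_n\|_H\le Ck_n^{1/2}o_n(p),\qquad1\le n\le N .
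\end{equation}

\begin{lemma}\label{osc}
We have
\begin{equation}\label{oscsum}
\sum_{n=0}^No_n(p)^2\le C\tau^2\wn p_H^2 .
\end{equation}
For every sequence $g$ in $H$ with $g^0=0$,
\begin{equation}\label{shift}
\Big|\int_I(p,\bar g-\hat g)_H\,dt\Big|\le C\tau\wn p_H\|\bar g\|_{L^2(I;H)} .
\end{equation}
\end{lemma}
\begin{proof}
On $\omega_n$ we have $\theta\le C(\tau n_*)^3$, that is, $1/n_*\le C\tau\theta^{-1/3}$. This bounds the second part of $o_n$. If $n\in\{0,1,N-1,N\}$, then $n_*\le2$, and the first part is at most $C$ times the second. For the other $n$ we have $\theta\simeq(\tau n_*)^3$ and hence $k_n\le C\tau\theta^{2/3}$ on $\omega_n$, and we use Poincar\'e's inequality. This proves (\ref{oscsum}).

The integral in (\ref{shift}) equals $\sum_{n\ge1}\big(\int_Ip\,(1_{I_n}-\zeta_n),g^n\big)_H$. Since $\int_I(1_{I_n}-\zeta_n)=(k_n-k_{n+1})/2$, (\ref{mean}) shows that the first factor has norm at most $Ck_n^{1/2}o_n(p)$. Now apply the Cauchy--Schwarz inequality and (\ref{oscsum}).
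\end{proof}

For the rest of the paper, $z$ denotes the sequence
\[
z^0=y^0,\qquad z^n=\av y_n\quad(1\le n\le N),
\]
built from the optimal state. Each $z^n$ has values in $K$.

\begin{lemma}\label{timeapp}
This sequence satisfies
\begin{gather}
\|\hat z\|_1+\|\bar z\|_1+\|\partial_t\hat z\|_1+\delta\|\hat z\|_3+\delta\|\bar z\|_3\le C,\label{T1}\\
\tau^{-1}\|\hat z-y\|+\|\partial_t(\hat z-y)\|+\delta\|\bar z-y\|_2\le C\tau,\label{T2}\\
|\ell(\hat z-y)|\le C\tau^2.\label{T3}
\end{gather}
\end{lemma}
\begin{proof}
Estimate (\ref{T1}) follows from (\ref{regx}), Jensen's inequality and the bound $|z^n-z^{n-1}|_1\le\int_{\omega_{n-1}\cup\omega_n}|\partial_ty|_1$.

Let $e=\hat z-y$ and $v=\partial_ty$. We average the identity
\[
y(t)=y(t_n)+(t-t_n)\av v_n+\int_{t_n}^t(v-\av v_n)
\]
against $\zeta_n$. Since $\av{t-t_n}_n=(k_{n+1}-k_n)/3$, (\ref{mean}) gives
\begin{equation}\label{nodal}
|e(t_n)|\le Ck_n^{1/2}o_n(v)\quad(n\ge1),\qquad e(0)=0 .
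\end{equation}
On $I_n$, the mean of $\partial_te$ is $(e(t_n)-e(t_{n-1}))/k_n$. The deviation of $\partial_te$ from its mean is, up to sign, that of $v$. Therefore
\begin{equation}\label{local}
\|\partial_te\|_{L^2(I_n\times S)}+k_n^{-1}\|e\|_{L^2(I_n\times S)}\le C\,(o_{n-1}(v)+o_n(v)).
\end{equation}
Now (\ref{T2}) follows from (\ref{oscsum}) and (\ref{regt}), applied to $v$ and to $\delta y$.

For (\ref{T3}) it remains to show that $(u,\partial_te)$ and $\delta(u,Le)$ are $O(\tau^2)$. Put $p=mu$ and $\tilde p=\sum_{n\ge0}\av p_n\zeta_n$. Then $\|p-\tilde p\|\le C\tau$ and
\[
k_n\|\partial_t\tilde p\|_{L^2(I_n\times S)}\le o_{n-1}(p)+o_n(p).
\]
We write
\[
(u,\partial_te)=\int_I\!\int_S(p-\tilde p)\,\partial_te-\int_I\!\int_Se\,\partial_t\tilde p+\int_S\av p_N\,e(T).
\]
The first term is $O(\tau^2)$ by (\ref{T2}), and the second by (\ref{local}) and (\ref{oscsum}). By (\ref{mean}) with $n=N$ and (\ref{nodal}), the third is at most $Co_N(p)o_N(v)\le C\tau^2$ in modulus.

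Next let $g=\delta y$, with values in $H^2(S)$, and let $\pi(t)\in H^2(S)^*$ be the functional $\chi\mapsto(u(t),L(t)\chi)_t$. Then $\wn\pi_{H^2(S)^*}\le C$ by (\ref{regt}). We have
\[
\delta e=\sum_{n\ge0}\zeta_n(\av g_n-g)+\zeta_0(\delta y^0-\av g_0),
\]
and each term of the sum has integral zero in time. Hence
\[
\delta(u,Le)=\sum_{n\ge0}\int_I\zeta_n\,(\pi-\av\pi_n)\big[\av g_n-g\big]\,dt+\int_{I_1}\zeta_0\,\pi\big[\delta y^0-\av g_0\big]\,dt .
\]
The modulus of the right-hand side is at most $\sum_no_n(\pi)o_n(g)+Co_0(\pi)(k_1^{1/2}+o_0(g))\le C\tau^2$.
\end{proof}

\section{Finite Element Discretization of the bulk equations}\label{s6}
We allow for an approximation of the geometry. Let $m_h,M_h$ be functions and $\sigma_h,\Sigma_h$ symmetric tensors with
\begin{align}
\|m_h-m\|_{C^1(\bar I;L^\infty(S))}+\|\sigma_h-\sigma\|_{C^1(\bar I;L^\infty(S))}&\le Ch^2,\label{geoS}\\
\|M_h-M\|_{C^1(\bar I;L^\infty(\Omega_i))}+\|\Sigma_h-\Sigma\|_{C^1(\bar I;L^\infty(\Omega_i))}&\le Ch.\label{geoB}
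\end{align}
Condition (\ref{geoS}) holds if $\Phi_t|_S$ is replaced by $I_h\Phi_t$, that is, for quadratic isoparametric elements whose nodes move with $\mathbf v$. For (\ref{geoB}) piecewise linear geometry is enough; see \cite{ER} for such constructions. We denote by $(\cdot,\cdot)^n$, $a^n$, $\fm^n$, $\fa^n$ the forms at time $t_n$ with these coefficients, and we put
\[
\eps=h+\tau .
\]

Let $Y_h\subset H^1(\Omega_i)$ be a finite dimensional space with
\[
\inf_{\chi\in Y_h}\|w-\chi\|_{H^1(\Omega_i)}\le Ch\|w\|_{H^2(\Omega_i)}\qquad\forall w\in H^2(\Omega_i),
\]
for example lifted linear elements. Given $w_h^0\in Y_h$ and a sequence $g_h$ in $L^2(S)$, we define $w_h^n\in Y_h$ by
\begin{equation}\label{bulkh}
\frac{\fm^n(w_h^n,\chi)-\fm^{n-1}(w_h^{n-1},\chi)}{k_n}+\fa^n(w_h^n,\chi)=(g_h^n,\chi)^n\qquad\forall\chi\in Y_h .
\end{equation}
It is important for the uniformity in $\delta$ that the next estimate needs no spatial derivative of $g$.

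\begin{lemma}\label{bulkerr}
In the situation of Lemma \ref{bulkreg}(ii) we have
\[
\|(w-\bar w_h)|_S\|+\max_n\|w(t_n)-w_h^n\|_{L^2(\Omega_i)}\le C\mathcal E,
\]
where $\mathcal E=\eps\mathcal N+\|g-\bar g_h\|+\|w^0-w_h^0\|_{L^2(\Omega_i)}$.
\end{lemma}
\begin{proof}
Let $\tilde w(t)\in Y_h$ be the Ritz projection of $w(t)$ for the form $B_t=\fa_t+\fm_t$, and let $\rho=w-\tilde w$. For each $t$, the function $w(t)$ solves an elliptic problem for $B_t$ with a source in $L^2(\Omega_i)$ and the boundary datum $g(t)\in L^2(S)$, both bounded by $C\mathcal N$. The Ritz error in $H^1$ is $O(h)$ for a source in $L^2$ and a boundary datum in $H^{1/2}$. It is $O(1)$ for a boundary datum in $H^{-1/2}$. Interpolation, duality and the multiplicative trace inequality give, in this order,
\[
\|\rho\|_{H^1(\Omega_i)}\le Ch^{1/2}\mathcal N,\qquad\|\rho\|_{L^2(\Omega_i)}\le Ch^{3/2}\mathcal N,\qquad\|\rho\|_{L^2(\partial\Omega_i)}\le Ch\mathcal N .
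\]

Differentiating the Galerkin orthogonality gives $B_t(\partial_t\rho,\chi)=-B_t'(\rho,\chi)$ for $\chi\in Y_h$, where $B_t'=\partial_tB_t$. Hence $\|\partial_t\rho\|_{H^1}\le C(\|\partial_tw\|_{H^1}+\mathcal N)$. Let $\varphi\in H^2(\Omega_i)$ solve the dual problem with source $\partial_t\rho$, and let $\varphi_h$ be its Ritz projection. Then
\[
\|\partial_t\rho\|_{L^2}^2=B_t(\partial_t\rho,\varphi-\varphi_h)+B_t'(\rho,\varphi-\varphi_h)-B_t'(\rho,\varphi).
\]
After an integration by parts, the last term is bounded by $C(\|\rho\|_{L^2(\Omega_i)}+\|\rho\|_{L^2(\partial\Omega_i)})\|\varphi\|_{H^2}$. Thus $\|\partial_t\rho\|_{L^2(I\times\Omega_i)}\le Ch\mathcal N$.

We subtract (\ref{bulk}) at $t_n$ from (\ref{bulkh}). The sequence $e^n=w_h^n-\tilde w(t_n)$ then satisfies (\ref{bulkh}) with a right-hand side $r^n\in H^1(\Omega_i)^*$. Measured in the norm $(\sum_nk_n\|r^n\|_{(H^1)^*}^2)^{1/2}$, it has four parts.
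\begin{itemize}
\item The truncation error of the backward difference of $Mw$ is $O(\tau\mathcal N)$.
\item The backward difference of $M\rho$ and the term $\fa_{t_n}(\rho,\cdot)=-\fm_{t_n}(\rho,\cdot)$ are $O(h\mathcal N)$.
\item The errors of the coefficients, acting on $\tilde w$ and $g$, are $O(h\mathcal N)$.
\item The difference $g_h^n-g(t_n)$ is $O(\|g-\bar g_h\|+\tau\mathcal N)$.
\end{itemize}
We test with $e^n$ and use
\[
\fm^n(e^n,e^n)-\fm^{n-1}(e^{n-1},e^n)\ge\tfrac12(1-Ck_n)\fm^n(e^n,e^n)-\tfrac12\fm^{n-1}(e^{n-1},e^{n-1}).
\]
The discrete Gronwall lemma gives $\max_n\|e^n\|_{L^2}^2+\sum_nk_n\|e^n\|_{H^1}^2\le C\mathcal E^2$. The claim follows from the trace theorem, the bounds for $\rho$, and $\|\partial_tw|_S\|\le C\mathcal N$.
\end{proof}

\section{Finite Element Discretization of the optimization problem}\label{s7}
Let $y_h^0=I_hy^0$, and let $w_{i,h}^0$ be the $L^2$ projection of $w_i^0$. For $y_h^n,u_h^n\in X_h$, the surface equation is discretized as in \cite{DE} by
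\begin{equation}\label{surfh}
\frac{(y_h^n,\chi)^n-(y_h^{n-1},\chi)^{n-1}}{k_n}+\delta a^n(y_h^n,\chi)+\sum_i(\beta_iy_h^n-\gamma_iw_{i,h}^n,\chi)^n=(u_h^n,\chi)^n
\end{equation}
for all $\chi\in X_h$. Here $w_{i,h}$ solves (\ref{bulkh}) with $g_h=\beta_iy_h$. Put $(f,g)_h=\sum_n\int_{I_n}(f,g)^n\,dt$ and $\|f\|_h^2=(f,f)_h$, so that
\begin{equation}\label{prod}
|(f,g)_h-(f,g)|\le C\eps\|f\|\|g\| .
\end{equation}
The discrete problem is
\begin{equation}\label{Phh}
\begin{cases}
\min J_h=\frac12\|\bar y_h-y_d\|_h^2+\frac\alpha2\|\bar u_h\|_h^2\\
\text{subject to (\ref{surfh}) and }y_h^n\in K_h,\quad n=1,\dots,N.
\end{cases}
\end{equation}
For small $h$, the coefficients of $I_hy^0$ have distance at least $\rho_0/2$ from $\mathbb R\setminus K$. So the constant sequence $I_hy^0$ is feasible. Since $u_h$ is an affine function of $y_h$, problem (\ref{Phh}) is a strictly convex quadratic program and has a unique solution.

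Let $P^n$ be the $(\cdot,\cdot)^n$-orthogonal projection onto $X_h$, and define $L^n:X_h\to X_h$ by $(L^n\chi,\chi')^n=a^n(\chi,\chi')$. Then (\ref{surfh}) says that $\bar u_h=\cU_h(y_h)$, where on $I_n$
\begin{equation}\label{Uh}
\begin{aligned}
\cU_h(y_h)&=\partial_t\hat y_h+\delta L^ny_h^n+P^n\cR_h(y_h),\\
\cR_h(y_h)&=\frac{m_h(t_n)-m_h(t_{n-1})}{k_n\,m_h(t_n)}\,y_h^{n-1}+\sum_i(\beta_iy_h^n-\gamma_iw_{i,h}^n|_S).
\end{aligned}
\end{equation}
The coefficient of $y_h^{n-1}$ is $\partial_tm/m+O(\eps)$. By Lemma \ref{bulkerr}, every sequence $z_h$ in $X_h$ with $z_h^0=I_hy^0$ therefore satisfies
\begin{equation}\label{R1}
\|\cR_h(z_h)-(\kappa y-f)\|\le C\,(\eps+\|\bar z_h-y\|+\tau\|\partial_t\hat z_h\|).
\end{equation}

In the rest of this section $\phi$ is a sequence in $X_h$ with $\phi^0=0$. We denote the linear parts of $\cU_h$ and $\cR_h$, acting on such sequences, by $U_h$ and $R_h$. We apply Lemma \ref{bulkerr} with zero initial values and $g_h=\beta_i\phi$, once with $g=0$ and once with $g=\beta_i\hat\phi$. This gives
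\begin{equation}\label{R2}
\|R_h\phi\|\le C\|\bar\phi\|,\qquad\|R_h\phi-(\kappa-W)\hat\phi\|\le C\eps\|\partial_t\hat\phi\| .
\end{equation}
Define
\[
\tn\phi^2=\|\bar\phi\|^2+\|\partial_t\hat\phi\|^2+\delta^2\sum_nk_n|L^n\phi^n|^2 .
\]

\begin{lemma}\label{stab}
We have $\tn\phi^2\simeq\alpha\|U_h\phi\|_h^2+\|\bar\phi\|_h^2$ and $\delta\|\bar\phi\|_1^2\le C\tn\phi^2$.
\end{lemma}
\begin{proof}
Put $g^n=\delta L^n\phi^n$. Then $\delta\sum_nk_na^n(\phi^n,\phi^n)=(\bar g,\bar\phi)_h$, which gives the second claim. Since $\partial_t\sigma_h$ is bounded,
\[
2a^n(\phi^n,\phi^n-\phi^{n-1})\ge a^n(\phi^n,\phi^n)-(1+Ck_n)\,a^{n-1}(\phi^{n-1},\phi^{n-1}).
\]
We multiply by $\delta$, sum over $n$, and use $\phi^0=0$ and $k_n\simeq k_{n-1}$. This yields
\[
\|\partial_t\hat\phi+\bar g\|_h^2\ge\|\partial_t\hat\phi\|_h^2+\|\bar g\|_h^2-C(\bar g,\bar\phi)_h .
\]
The first claim follows from Young's inequality and (\ref{R2}).
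\end{proof}

\begin{lemma}\label{cons}
The solution of (\ref{P}) satisfies
\[
\big|\alpha(u,U_h\phi)_h+(y-y_d,\bar\phi)_h-\ell(\hat\phi)\big|\le C\eps\tn\phi .
\]
\end{lemma}
\begin{proof}
By (\ref{weak}) and the definition of $q$,
\[
\ell(\hat\phi)=\alpha(u,\partial_t\hat\phi)+\alpha(u,(\kappa-W)\hat\phi)+(y-y_d,\hat\phi)+\alpha\delta\int_Ia_t(u,\hat\phi)\,dt .
\]
The first three terms agree with their discrete counterparts up to $O(\eps)\tn\phi$. This follows from (\ref{prod}), (\ref{R2}), (\ref{regx}) and the bounds $|u-P^nu|\le Ch|u|_1$ and $\|\bar\phi-\hat\phi\|\le C\tau\|\partial_t\hat\phi\|$.

For the last term let $t\in\omega_n$, and let $\tilde u\in X_h$ be the Ritz projection of $u(t)$ for $a_t+(\cdot,\cdot)_t$. Then $|u-\tilde u|+h|\tilde u|_1\le Ch|u|_1$. In the chain
\[
a_t(u,\phi^n),\qquad a_t(\tilde u,\phi^n),\qquad a^n(\tilde u,\phi^n)=(\tilde u,L^n\phi^n)^n,\qquad(u,L^n\phi^n)_t,
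\]
consecutive terms differ by at most $C\eps|u|_1(|\phi^n|_1+|L^n\phi^n|)$. We multiply by $\delta\zeta_n$, sum and integrate. With $g^n=\delta L^n\phi^n$ and Lemma \ref{stab} this gives
\[
\delta\int_Ia_t(u,\hat\phi)\,dt=(u,\hat g)+O(\eps)\tn\phi .
\]
Finally, (\ref{shift}) with $p=mu$, together with (\ref{regt}) and (\ref{prod}), shows that $(u,\hat g)=(u,\bar g)_h+O(\eps)\tn\phi$.
\end{proof}

\section{Error estimates}\label{s8}
We first construct a feasible discrete state whose control is accurate to first order and on which $\ell$ is accurate to second order.

\begin{lemma}\label{comp}
There is a sequence $z_h$ in $K_h$ with $z_h^0=I_hy^0$ such that
\begin{gather}
\|\cU_h(z_h)-u\|+\|\bar z_h-y\|+\|\partial_t(\hat z_h-y)\|+\sqrt\delta\,\|\hat z_h-y\|_1\le C\eps,\label{c1}\\
|\ell(\hat z_h-y)|\le C\eps^2.\label{c2}
\end{gather}
\end{lemma}
\begin{proof}
Let $e_h=I_hy^0-Q_hy^0$. By Theorem \ref{Qh}, $|e_h|_{L^\infty}+|e_h|_1\le Ch^2$. Since $|c_j(e_h)|\le3|e_h|_{L^\infty}$, there is $\lambda\simeq h^2$ with $I_hy^0+e_h/\lambda\in K_h$. With the sequence $z$ of Lemma \ref{timeapp} we set
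\[
z_h^n=\frac{Q_hz^n+\lambda I_hy^0+e_h}{1+\lambda}.
\]
This is a convex combination of two elements of $K_h$, and $z_h^0=I_hy^0$. By (\ref{T1}) and (\ref{Q2}), the difference $\hat z_h-Q_h\hat z$ is $O(h^2)$ in $Z$. The operator $Q_h$ commutes with $\partial_t$. So (\ref{Q1}), (\ref{Q2}) and (\ref{T1}) give, for the sequence $e=z_h-z$,
\begin{gather}
\|\hat e\|_{-1}+\|\partial_t\hat e\|_{-1}+h\|\hat e\|+h\|\partial_t\hat e\|+h^2\|\hat e\|_1\le Ch^2,\label{e1}\\
\delta\|\hat e\|_1+\delta\|\bar e\|_1\le Ch^2.\label{e2}
\end{gather}
By (\ref{ellbound}) we have $|\ell(\hat e)|\le Ch^2$, and (\ref{T3}) gives (\ref{c2}).

The second and third terms in (\ref{c1}) are bounded by (\ref{e1}) and (\ref{T2}). For the fourth, (\ref{e1}) and (\ref{e2}) give $\delta\|\hat e\|_1^2\le Ch^2$, while
\[
\delta\|\hat z-y\|_1^2\le C\|\hat z-y\|\,\delta\|\hat z-y\|_2\le C\tau^2 .
\]

For the first term we note that on $I_n$
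\[
\begin{aligned}
\cU_h(z_h)-u={}&(P^nu-u)+P^n\big[\partial_t(\hat z_h-y)+\cR_h(z_h)-(\kappa y-f)\big]\\
&+\delta P^n\big[L(t_n)z^n-L(t)y\big]+\delta\big[L^nz_h^n-P^nL(t_n)z^n\big].
\end{aligned}
\]
The first three summands are $O(\eps)$ in $L^2(I\times S)$ by (\ref{regx}), (\ref{R1}), (\ref{T2}) and the bounds just proved. For $\chi\in X_h$, (\ref{geoS}) and the inverse estimate give
\begin{equation}\label{inv}
\begin{aligned}
\big|(L^nz_h^n-P^nL(t_n)z^n,\chi)^n\big|&\le|a^n(z_h^n,\chi)-a_{t_n}(z^n,\chi)|+Ch^2|z^n|_2|\chi|\\
&\le C\,(|e^n|_1+h^2|z^n|_2)\,h^{-1}|\chi| .
\end{aligned}
\end{equation}
By (\ref{e2}) and (\ref{T1}), the last summand is therefore $O(h)$.
\end{proof}

\begin{theorem}\label{main}
Assume (\ref{data}). Let $(y,w_1,w_2,u)$ solve (\ref{P}). Let $(y_h,w_{1,h},w_{2,h},u_h)$ solve (\ref{Phh}) with the quadratic surface elements of Section \ref{s4}, the time grid (\ref{grid}), and bulk spaces and coefficients as in Section \ref{s6}. There are $C,h_0,N_0>0$ such that for all $\delta\in[0,1]$, $h\le h_0$ and $N\ge N_0$
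\begin{multline*}
\|u-\bar u_h\|_{L^2(I\times S)}+\|y-\hat y_h\|_{H^1(I;L^2(S))}+\sqrt\delta\,\|y-\hat y_h\|_{L^2(I;H^1(S))}\\
+\max_{i,n}\|w_i(t_n)-w_{i,h}^n\|_{L^2(\Omega_i)}\le C\Big(h+\frac1N\Big).
\end{multline*}
No relation between $h$, $N$ and $\delta$ is required, and $\hat y_h(t,x)\in K$ for all $t$ and $x$.
\end{theorem}
\begin{proof}
Let $z_h$ be as in Lemma \ref{comp} and put $\phi=y_h-z_h$. Then $\phi^0=0$. Since $z_h$ is feasible, the optimality of $y_h$ gives
\[
\alpha(\cU_h(y_h),U_h\phi)_h+(\bar y_h-y_d,\bar\phi)_h\le0 .
\]
We insert $y_h=z_h+\phi$ and use (\ref{c1}) and Lemmas \ref{stab} and \ref{cons}:
\[
\begin{aligned}
\alpha\|U_h\phi\|_h^2+\|\bar\phi\|_h^2&\le-\alpha(\cU_h(z_h),U_h\phi)_h-(\bar z_h-y_d,\bar\phi)_h\\
&\le-\ell(\hat\phi)+C\eps\tn\phi .
\end{aligned}
\]
The function $\hat y_h$ lies in $Z$ and has values in $K$, because every $y_h^n$ lies in $K_h$. Its initial value is $I_hy^0$. So (\ref{VI2}) gives $\ell(\hat y_h-y)\ge-Ch^2$, and by (\ref{c2})
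\[
-\ell(\hat\phi)=\ell(\hat z_h-y)-\ell(\hat y_h-y)\le C\eps^2 .
\]
By Lemma \ref{stab} we get $\tn\phi^2\le C\eps^2+C\eps\tn\phi$, that is, $\tn\phi\le C\eps$.

The estimates for $u$ and $y$ now follow from Lemma \ref{stab}, (\ref{c1}) and $|y^0-I_hy^0|\le Ch^2$. The estimate for $w_i$ follows from Lemma \ref{bulkerr}.
\end{proof}

The linear elements and nodal constraints of \cite{AHK} are covered when the surface diffusion is weak.

\begin{corollary}\label{P1}
In the setting of Theorem \ref{main}, let $X_h$ consist of linear elements, let $K_h$ be defined by the nodal values, and require (\ref{geoS}) only with right-hand side $Ch$, as holds for moving flat triangles. Then
\[
\|u-\bar u_h\|_{L^2(I\times S)}+\|y-\hat y_h\|_{H^1(I;L^2(S))}\le C\Big(h+\frac1N+\sqrt\delta\Big).
\]
In particular this scheme is of first order if $\delta\le h^2$.
\end{corollary}
\begin{proof}
Theorem \ref{Qh} holds with the nodal basis and the same proof, except for the case $j=2$ in (\ref{Q2}). Sections \ref{s6} and \ref{s7} use only first order accuracy and remain valid.

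By (\ref{T1}) and interpolation, $\delta\|\hat z\|_2+\delta\|\bar z\|_2\le C\sqrt\delta$. In Lemma \ref{comp} we now have $|e_h|_{L^\infty}+h|e_h|_1\le Ch^2$. So (\ref{e1}) is unchanged, and (\ref{e2}) holds with right-hand side $C(h^2+h\sqrt\delta)$. In (\ref{inv}) the factor $h^2$ becomes $h$. Finally, (\ref{VI2}) gives $\ell(\hat y_h-y)\ge-C(h^2+\delta h)$. The proofs of Lemma \ref{comp} and Theorem \ref{main} therefore go through with $\eps=h+\tau+\sqrt\delta$.
\end{proof}

\begin{remark}\rm
Under (\ref{data}), neither order in Theorem \ref{main} can be improved. Take a surface at rest, $K=\mathbb R$, $\delta=\beta_i=\gamma_i=0$, zero initial data, and $y_d=g(x)$ with $|g|_1\le1$. Then $u(t,x)=\eta(t)g(x)$, where $\eta$ is a fixed smooth nonconstant function. Since $\bar u_h$ is piecewise constant in time with values in $X_h$, the error is at least $c(N^{-1}|g|+|g-P_hg|)$ with $c>0$.

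The span of the first $1+\dim X_h$ eigenfunctions of $-\Delta_S$ contains a function $g\perp X_h$ with $|g|_1=1$, and Weyl's law gives $|g|\ge ch$ for it. So for this class of data the bounds on the state cost no order of convergence. We do not claim that the order in $h$ is optimal for smoother targets.
\end{remark}

\begin{remark}\rm
The bounds may depend on $(t,x)$ in the form $y-b\in K$, where $b$ is smooth on $\bar I\times S$ and $y^0-b(0)$ satisfies the distance condition in (\ref{data}). The discrete constraint is then $y_h^n-I_hb(t_n)\in K_h$. Theorem \ref{exist} and Sections \ref{s3} and \ref{s5} apply to $y-b$, with $f-Ab$ and $q-b$ in place of $f$ and $q$.

In Section \ref{s8} one constructs the comparison sequence for $y-b$ and adds $I_hb(t_n)$ to it. This addition cancels in $\phi$ and contributes $O(\eps)$ to (\ref{c1}), so Theorem \ref{main} remains true. The choice $K=(-\infty,0]$ gives the constraint $y\le b$.
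\end{remark}

\end{document}
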